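# A short proof of the convergence rate identity for the method of subspace corrections for singular systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the identity of Lee, Wu, Xu and Zikatanov for the convergence rate of successive subspace corrections for symmetric positive semidefinite problems. The hypotheses are the original ones. A real Hilbert space is a finite sum of closed subspaces. The bilinear form is bounded, and it is coercive modulo its null space on the whole space and on each subspace. The subspace solvers, which may be nonsymmetric, obey two bounds that make them locally contractive. The proof rests on one telescoping sum and the Cauchy–Schwarz inequality, together with the Riesz representation theorem and the uniform boundedness principle. It uses neither the positive definite case nor an expanded block system.

## 1. Introduction

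Singular systems with a symmetric positive semidefinite operator arise whenever the energy of a model is blind to certain modes, such as the constants in a Neumann problem or the rigid motions in a traction problem. They are often solved by Gauss–Seidel, multigrid or multiplicative Schwarz iterations, all of which are successive subspace correction methods [12].

For positive definite problems, Xu and Zikatanov [13] found the exact contraction factor of such a method. Lee, Wu, Xu and Zikatanov [6, Lemma 3.3 and Theorem 4.1] extended their identity to semidefinite problems in Hilbert space. The proof in [6] projects the subspaces and solvers onto the orthogonal complement of the null space and applies the theorem of [13] there. It then rewrites the resulting constant and carries it back to the original solvers. The purpose of this paper is to prove the theorem of [6] directly, under the same assumptions.

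Several other proofs are known. For definite problems, see Cho, Xu and Zikatanov [5], Vassilevski [10], Chen [4], who uses the auxiliary space method, and Brenner [2, 3], who uses the additive Schwarz theory. Semidefinite problems are treated again in [11]. Park and Xu [8] obtain the semidefinite identity in finite dimensions. They identify the method with a block iteration for an expanded system and apply an auxiliary space theorem to the symmetrization of that iteration. Park [7] derives a version in Hilbert space, for coercive symmetrized local solvers, from a more general identity for composite quadratic optimization.

The present proof is simpler in three respects.

- The algebra is a single summation by parts (Lemma 3.1), which produces the terms of the identity in their final form. No block operator is formed, factored or inverted, and no inverse of a subspace solver $T_k$ appears.
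- The two halves of the identity are one Cauchy–Schwarz inequality and its case of equality. The extremal decomposition is found by back substitution.
- The null space needs no separate reduction, because we compute in the energy seminorm with the original solvers. The additional infimum over the null space comes out of the same computation.

The theorem is due to [6], and the ingredients of our argument have precedents. The energy formula (3.3) is classical [1, 12]. The use of the Cauchy–Schwarz inequality and its case of equality is the standard proof of the additive Schwarz lemma (see [13, Lemma 2.4] for that lemma). The idea of bringing this lemma to bear on a multiplicative method is found in the work of Brenner and Chen, and we regard [2, 3] as the closest earlier proofs. The energy formula and an interchange of summations are also used in [7]. What we contribute is the short, direct arrangement of these ideas in the full setting of [6].

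We write $x\lesssim y$, or $y\gtrsim x$, if $x\le Cy$ with a constant $C$ independent of the vectors involved. The only results used without proof are:

- the Cauchy–Schwarz inequality for symmetric positive semidefinite forms;
- the Riesz representation theorem;
- the uniform boundedness principle: a pointwise bounded family of bounded linear functionals on a Hilbert space is bounded in norm.

Section 2 describes the method and defines the quantities that enter the identity. Section 3 contains the summation by parts, Section 4 the main theorem, and Section 5 some closing remarks. The appendix checks that the generalized inverse of [6] is covered by our definition.

## 2. Semidefinite problems and the method of subspace corrections

Let $V$ be a real Hilbert space with norm $\|\cdot\|$, and let $a(\cdot,\cdot)=(\cdot,\cdot)_a$ be a symmetric positive semidefinite bilinear form on $V$. Put $|v|_a=(v,v)_a^{1/2}$. By the Cauchy–Schwarz inequality, the null space of the form is

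$$
\mathcal N=\{v\in V:(v,w)_a=0\ \ \forall w\in V\}=\{v\in V:|v|_a=0\}.
$$

We exclude the trivial case $\mathcal N=V$ and assume throughout that

$$
a(v,w)\lesssim\|v\|\,\|w\|,\qquad a(v,v)\gtrsim\|v\|_{V/\mathcal N}^2,\qquad\forall v,w\in V. \tag{2.1}
$$

Given $f\in V^*$ vanishing on $\mathcal N$, the problem is to find $u\in V$ with $a(u,v)=\langle f,v\rangle$ for all $v\in V$.

The method uses closed subspaces $V_1,\dots,V_J$ of $V$. With $\mathcal N_k=\mathcal N\cap V_k$, we assume:

**(A0)** $V=\sum_{k=1}^JV_k$.

**(A1)** $a(v,v)\gtrsim\|v\|^2_{V_k/\mathcal N_k}$ for all $v\in V_k$ and all $k$.

By (2.1) and (A1), $|\cdot|_a$ is equivalent to the quotient norm on $V/\mathcal N$ and on each $V_k/\mathcal N_k$. Hence *these quotients are Hilbert spaces under $(\cdot,\cdot)_a$*. The same is true of $\mathcal N_k^\perp$, the orthogonal complement of $\mathcal N_k$ in $V_k$ for the original inner product, since it is a copy of $V_k/\mathcal N_k$. We may therefore define $P_k:V\to\mathcal N_k^\perp$ by

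$$
(P_kv,z)_a=(v,z)_a,\qquad\forall z\in V_k.
$$

Given linear maps $R_k:V_k\to V_k$, the subspace solvers are $T_k=R_kP_k$.

**Algorithm 2.1.** Start from any $\tilde u\in V$ and repeat the following sweep. For $k=1,\dots,J$, replace $\tilde u$ by $\tilde u+T_ke_k$, where $e_k\in\mathcal N_k^\perp$ satisfies

$$
a(e_k,z)=\langle f,z\rangle-a(\tilde u,z),\qquad\forall z\in V_k.
$$

Since $e_k=P_k(u-\tilde u)$, the first $k$ steps of a sweep multiply the error by $E_k$, where

$$
E_0=I,\qquad E_k=(I-T_k)E_{k-1}.
$$

We write $E=E_J$. The convergence rate is

$$
|E|_a=\sup_{|x|_a=1}|Ex|_a.
$$

Each $P_k$ vanishes on $\mathcal N$, so $E$ is the identity on $\mathcal N$. Restricting the supremum to $x\in\mathcal N^\perp$, as in [6], thus gives the same number.

### 2.1. Assumptions on the subspace solvers

For each $k$ we assume:

**(A2a)** There is $\omega_k\in(0,2)$ with $|T_kv|_a^2\le\omega_k(T_kv,v)_a$ for all $v\in V_k$.

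**(A2b)** There is $\beta_k>0$ with $|T_kv|_a^2\ge\beta_k|v|_a^2$ for all $v\in V_k$.

By (A2a), $|R_kv|_a\le\omega_k|v|_a$ on $\mathcal N_k^\perp$. The Riesz theorem then defines $R_k^*:V_k\to\mathcal N_k^\perp$ by $(R_k^*w,v)_a=(w,R_kv)_a$ for all $v\in\mathcal N_k^\perp$. Set

$$
T_k^*=R_k^*P_k,\qquad\bar T_k=T_k+T_k^*-T_k^*T_k.
$$

These operators map $V$ into $V_k$ and vanish on $\mathcal N$. For all $x,y\in V$,

$$
(T_kx,y)_a=(R_kP_kx,P_ky)_a=(x,T_k^*y)_a. \tag{2.2}
$$

Since $\bar T_k=I-(I-T_k^*)(I-T_k)$, the form $(\bar T_kx,y)_a$ is symmetric on $V$. For $x\in V_k$, (A2a) and (A2b) give

$$
|x|_a^2\ \ge\ (\bar T_kx,x)_a=2(T_kx,x)_a-|T_kx|_a^2\ \ge\ \Big(\frac2{\omega_k}-1\Big)\beta_k\,|x|_a^2. \tag{2.3}
$$

### 2.2. A generalized inverse of $\bar T_k$

The Riesz theorem will be used in the following form.

**Lemma 2.1.** *Assume* (A1). *Let $W$ be $V$ or one of the $V_k$. Let $g$ be a symmetric bilinear form on $W$ such that $\mu|x|_a^2\le g(x,x)\le|x|_a^2$ for some $\mu>0$ and all $x\in W$. Then for every $v\in W$ there is $y\in W$ with $g(x,y)=(x,v)_a$ for all $x\in W$.*

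*Proof.* By the Cauchy–Schwarz inequality, $g$ vanishes when either argument lies in $W\cap\mathcal N$. Thus $g$ is an inner product on $W/(W\cap\mathcal N)$, and its norm is equivalent to the complete norm $|\cdot|_a$. Represent the bounded functional $(\cdot,v)_a$ in this inner product. ∎

By a *generalized inverse* of $\bar T_k$ we mean any map $\bar T_k^\dagger:V_k\to V_k$ such that

$$
\bar T_k\bar T_k^\dagger z-z\in\mathcal N,\qquad\forall z\in V_k. \tag{2.4}
$$

The operator denoted by $\bar T_k^\dagger$ in [6] is one such map; see Appendix A.

**Lemma 2.2.** *Assume* (A1), (A2a) *and* (A2b). *Then a generalized inverse exists, and*

$$
b_k(z,z')=(\bar T_k^\dagger z,z')_a
$$

*is a symmetric positive semidefinite bilinear form on $V_k$ that does not depend on its choice. Moreover,*

$$
b_k(\bar T_kx,z)=(x,z)_a,\qquad\forall x\in V,\ z\in V_k. \tag{2.5}
$$

*Proof.* Let $z\in V_k$. By (2.3) and Lemma 2.1, there is $y\in V_k$ with $(x,\bar T_ky-z)_a=0$ for all $x\in V_k$. Taking $x=\bar T_ky-z$ shows that $\bar T_ky-z\in\mathcal N$, which proves existence.

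For any generalized inverse, put $y=\bar T_k^\dagger z$ and $y'=\bar T_k^\dagger z'$. Then (2.4) gives

$$
b_k(z,z')=(y,z')_a=(y,\bar T_ky')_a=(z,y')_a.
$$

These expressions show that $b_k$ is bilinear, symmetric and independent of the choice of $y$. It is positive semidefinite by (2.3). Finally, $b_k(z,\bar T_kx)=(y,\bar T_kx)_a=(\bar T_ky,x)_a=(z,x)_a$. ∎

## 3. A summation by parts

**Lemma 3.1.** *Assume* (A1), (A2a) *and* (A2b). *For all $x,w_0,\dots,w_J\in V$,*

$$
(x,w_0)_a-(Ex,w_J)_a=\sum_{k=1}^J\big(E_{k-1}x,\ w_{k-1}-(I-T_k^*)w_k\big)_a. \tag{3.1}
$$

*Proof.* By (2.2), the $k$th term equals $(E_{k-1}x,w_{k-1})_a-(E_kx,w_k)_a$. ∎

We apply (3.1) to two sequences. In both cases we rewrite the right side by (2.5), using the notation

$$
r_k(x)=\bar T_kE_{k-1}x\in V_k.
$$

First, given $v_k\in V_k$, take $w_k=\sum_{i>k}v_i$, so that $w_J=0$. Then $w_{k-1}-(I-T_k^*)w_k=v_k+T_k^*w_k\in V_k$, and

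$$
\Big(x,\sum_{k=1}^Jv_k\Big)_a=\sum_{k=1}^Jb_k\big(r_k(x),\ v_k+T_k^*w_k\big). \tag{3.2}
$$

Second, given $y\in V$, take $w_k=E_ky$. Then $w_{k-1}-(I-T_k^*)w_k=r_k(y)$, and

$$
d(x,y):=(x,y)_a-(Ex,Ey)_a=\sum_{k=1}^Jb_k\big(r_k(x),\ r_k(y)\big). \tag{3.3}
$$

In particular, $d$ is a symmetric bilinear form with $0\le d(x,x)\le|x|_a^2$.

## 4. The convergence rate identity

We can now prove the theorem of [6].

**Theorem 4.1.** *Assume* (2.1), (A0), (A1), (A2a) *and* (A2b). *For $v\in V$, let*

$$
K(v)=\inf_{c\in\mathcal N}\ \inf_{\sum_kv_k=v+c}\ \sum_{k=1}^J\big(\bar T_k^\dagger(v_k+T_k^*w_k),\ v_k+T_k^*w_k\big)_a, \tag{4.1}
$$

*where $v_k\in V_k$ and $w_k=\sum_{i=k+1}^Jv_i$. Then $K=\sup_{|v|_a=1}K(v)$ is finite, and*

$$
|E|_a^2=1-\frac1K.
$$

Since $K(v)$ depends only on the coset $v+\mathcal N$, the supremum may equally be taken over $v\in\mathcal N^\perp$ with $|v|_a=1$.

*Proof.* Put $\delta=\inf_{|x|_a=1}d(x,x)=1-|E|_a^2$. We must show that $\delta>0$ and $K=1/\delta$. By (A0), $K(v)$ is finite for each $v$.

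*The bound $K\ge1/\delta$.* Suppose that $\sum_kv_k\in v+\mathcal N$. Apply the Cauchy–Schwarz inequality to the right side of (3.2), use (3.3), and take the infimum over such decompositions. This gives

$$
(x,v)_a^2\le d(x,x)\,K(v),\qquad\forall x,v\in V. \tag{4.2}
$$

Thus the functionals $(x,\cdot)_a$ with $d(x,x)\le1$ are pointwise bounded on the Hilbert space $V/\mathcal N$. By the uniform boundedness principle, their norms $|x|_a$ are bounded, and by homogeneity $\delta>0$. Taking $x=v$ with $|v|_a=1$ in (4.2) gives $K\ge1/d(v,v)$. Hence $K\ge1/\delta$.

*The bound $K\le1/\delta$.* Let $|v|_a=1$. Since $\delta>0$, Lemma 2.1 provides $y\in V$ such that

$$
d(x,y)=(x,v)_a,\qquad\forall x\in V. \tag{4.3}
$$

Define $v_J,v_{J-1},\dots,v_1$, in this order, by

$$
v_k=r_k(y)-T_k^*w_k\in V_k. \tag{4.4}
$$

This is possible because $w_k$ involves only $v_{k+1},\dots,v_J$. The right sides of (3.2) and (3.3) now coincide, so

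$$
\Big(x,\sum_kv_k\Big)_a=d(x,y)=(x,v)_a,\qquad\forall x\in V.
$$

That is, $\sum_kv_k\in v+\mathcal N$, and the decomposition is admissible in (4.1). Therefore

$$
K(v)\le\sum_{k=1}^Jb_k\big(r_k(y),r_k(y)\big)=d(y,y)=(y,v)_a\le|y|_a.
$$

Since $\delta|y|_a^2\le d(y,y)\le|y|_a$, we have $|y|_a\le1/\delta$. Hence $K\le1/\delta$. ∎

**Remark 4.1.** Taking $x=y$ in (4.2) gives $K(v)\ge d(y,y)$. So $K(v)=d(y,y)$, and the decomposition (4.4) attains the infimum in (4.1). It also has a concrete meaning. Let $s_J=Ey$ and $s_{k-1}=(I-T_k^*)s_k$. Downward induction in (4.4) gives

$$
w_k=E_ky-s_k,\qquad v_k=T_kE_{k-1}y+T_k^*s_k.
$$

Thus $v_k$ is the total correction made in $V_k$ by a forward sweep followed by a backward adjoint sweep, starting from the error $y$.

For exact subspace solvers we recover [6, Corollary 4.1], which is the form used there to analyze multigrid for the Neumann problem.

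**Corollary 4.1.** *Assume* (2.1), (A0) *and* (A1), *and let $R_k=I$ for all $k$. Then $|E|_a^2=1-1/K$, where*

$$
K=\sup_{|v|_a=1}\ \inf_{c\in\mathcal N}\ \inf_{\sum_kv_k=v+c}\ \sum_{k=1}^J\Big|P_k\sum_{i=k}^Jv_i\Big|_a^2.
$$

*Proof.* Here $T_k=T_k^*=\bar T_k=P_k$, and $P_kz-z\in\mathcal N$ for $z\in V_k$. So (A2a) and (A2b) hold with $\omega_k=\beta_k=1$, and the identity map of $V_k$ satisfies (2.4). The $k$th term of (4.1) is then $|v_k+P_kw_k|_a^2=|P_k(v_k+w_k)|_a^2$. ∎

## 5. Concluding remarks

Under the assumptions of [6], the convergence rate identity follows from comparing (3.2) with (3.3). The Cauchy–Schwarz inequality bounds the rate, and making the two right sides equal shows that the bound is exact. The argument is the same for definite and semidefinite problems. In infinite dimensions, the one additional tool is the uniform boundedness principle, which turns the algebraic assumption (A0) into $|E|_a<1$.

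There is a parallel in operator theory. The de Branges–Rovnyak space of a product of contractions decomposes as $\mathcal H(AB)=\mathcal H(A)+A\mathcal H(B)$, with its norm given by a minimal decomposition [9, Chapter I]. The formula $K(v)=d(y,y)$ is a statement of this type for the factors $I-T_k^*$. We have not used that theory.

## Appendix A. The generalized inverse of [6]

In [6], the generalized inverse is $(\bar T_k^2)^\times\bar T_k$, where $(\bar T_k^2)^\times$ is the Moore–Penrose inverse of $\bar T_k^2$ on $V_k$. We verify (2.4) for this operator, assuming (A1), (A2a) and (A2b). We use only that $(\bar T_k^2)^\times$ sends each element of $\bar T_k^2V_k$ to one of its preimages in $V_k$.

Let $z\in V_k$. By Lemma 2.2, there is $y\in V_k$ with $\bar T_ky-z\in\mathcal N$. Since $\bar T_k$ vanishes on $\mathcal N$, we have $\bar T_kz=\bar T_k^2y\in\bar T_k^2V_k$. Hence $y'=(\bar T_k^2)^\times\bar T_kz$ satisfies

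$$
\bar T_k(\bar T_ky'-z)=0.
$$

The lower bound in (2.3) gives $|\bar T_ky'-z|_a=0$, which is (2.4). So (4.1) is exactly the quantity in [6, Theorem 4.1].

## References

1. J. H. Bramble, J. E. Pasciak, J. Wang and J. Xu, *Convergence estimates for product iterative methods with applications to domain decomposition*, Math. Comp. 57 (1991), 1–21.
2. S. C. Brenner, *An additive analysis of multiplicative Schwarz methods*, Numer. Math. 123 (2013), 1–19.
3. S. C. Brenner, *An additive Schwarz analysis for multiplicative Schwarz methods: General case*, Lect. Notes Comput. Sci. Eng. 125, Springer, 2018, 17–30.
4. L. Chen, *Deriving the X-Z identity from auxiliary space method*, in Domain Decomposition Methods in Science and Engineering XIX, Springer, 2011, 309–316.
5. D. Cho, J. Xu and L. Zikatanov, *New estimates for the rate of convergence of the method of subspace corrections*, Numer. Math. Theory Methods Appl. 1 (2008), 44–56.
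6. Y.-J. Lee, J. Wu, J. Xu and L. Zikatanov, *A sharp convergence estimate for the method of subspace corrections for singular systems of equations*, Math. Comp. 77 (2008), 831–850.
7. J. Park, *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, preprint, arXiv:2612.49630.
8. J. Park and J. Xu, *Auxiliary space theory for the analysis of iterative methods for semidefinite linear systems*, preprint, arXiv:2509.07179.
9. D. Sarason, *Sub-Hardy Hilbert Spaces in the Unit Disk*, Wiley, 1994.
10. P. S. Vassilevski, *Multilevel Block Factorization Preconditioners*, Springer, 2008.
11. J. Wu, Y.-J. Lee, J. Xu and L. Zikatanov, *Convergence analysis on iterative methods for semidefinite systems*, J. Comput. Math. 26 (2008), 797–815.
12. J. Xu, *Iterative methods by space decomposition and subspace correction*, SIAM Rev. 34 (1992), 581–613.
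13. J. Xu and L. Zikatanov, *The method of alternating projections and the method of subspace corrections in Hilbert space*, J. Amer. Math. Soc. 15 (2002), 573–597.
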